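# WHEN DOES A STACKED TRANSFORMER USE ITS NEW LAYERS? SHARP THRESHOLDS FOR TRAINING CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scaled stacking deepens a Transformer by replacing each of its $L$ blocks with $M$ damped copies. At the moment of growth, it preserves predictions and gradients up to $\mathcal O(L^{-1})$. We ask when continued training makes the new layers matter. We compare the stacked model with two models that have no new parameters: the base model, and the looped model whose copies remain tied. The comparison is governed by the sensitivity $R$ of the reference run to perturbations of its updates. For smooth blockwise optimizers with inherited state, the stacked model follows the base model within $\mathcal O(R/L)$ while $R\le cL^{1/3}$. It follows the looped model within $\mathcal O(R^3/L^2)$ while $R\le cL^{2/5}$. Both error bounds and both thresholds are optimal over smooth residual networks: a constant factor beyond either threshold, the error can be of order one. In particular, stacking any local minimizer produces a gradient-descent plateau of length $\Omega(L^{1/3})$. All results are uniform in $M$.

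## 1 INTRODUCTION

Depth up-scaling initializes a deep language model by copying the layers of a shallower checkpoint (Du et al., 2024). Han et al. (2027) analyze *scaled stacking*, which repeats every block $M$ times in place and divides its residual outputs by $M$. They prove that terminal states and normalized gradients change by $\mathcal O(L^{-1})$, and they propose passing the optimizer state to the copies.

These guarantees raise a question about what has been gained. The copies of a block have equal weights, equal optimizer states and almost equal gradients, so the deeper model begins by repeating the training of the shallower one. *How long does this last?*

Stacking adds both computation and parameters, and we treat them separately. Comparison with the *base run*, which continues without growth, measures their joint effect. Comparison with the *looped run*, which applies each block $M$ times with tied weights, isolates the new parameters. Looping of this kind is studied by Chen et al. (2026), and Saunshi et al. (2024) suggest on empirical grounds that stacked models resemble looped ones.

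A Gronwall argument controls training for a time of order $\log L$. Two obstacles arise beyond that time. First, the stacked model has directions that do not exist in the reference model, and these could be unstable. Second, a perturbation that is small on average over depth can be large in a few layers. We show that stability of the reference run removes the first obstacle. The second is real and determines the exponents.

**Contributions.**

1. We compute the Hessian spectrum after stacking up to $\mathcal O(L^{-1})$. We also show that a stable reference run is stable against separating the copies (Theorem 1 and Proposition 1).
2. We prove consistency of entire training runs, up to sensitivity $L^{1/3}$ for the base model and $L^{2/5}$ for the looped model (Theorem 2). At bounded sensitivity, all the new parameters together change predictions by only $\mathcal O(L^{-2})$.
3. We deduce plateaus at local minimizers (Corollary 1) and construct networks attaining both error bounds and both thresholds (Theorem 3).

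## 2 Background

### Stacked and Looped Dynamics

Set $N=ML$, $h=1/L$ and $\delta=1/N$. Let $A$ and $F$ be the attention and feed-forward branches, with the inverse-depth factor written explicitly. The depth-$N$ model is

$$x_{j+1}=x_j+\delta f_\delta(x_j,\theta_j),\qquad f_\delta(x,\theta):=A(x,\theta)+F\big(x+\delta A(x,\theta),\theta\big),\tag{1}$$

with loss $J_N(\theta)=\mathbb E[\ell(x_N)]$. The expectation is over a data set or a minibatch, and both $x_0$ and $\ell$ depend on the sample. The embedding and readout are fixed.

**Assumption 1.** *The maps $A,F,\ell$ are $C^3$. The maps $A,F$, and all derivatives of $A,F,\ell$ of orders one to three, are bounded in norm by $K$.*

Pre-norm Transformers with smooth activations and a positive normalization stabilizer satisfy this assumption on bounded parameter sets. Our upper bounds keep every block within distance one of the reference run, so a cutoff outside that region is harmless. A smooth penalty $\delta\sum_j r(\theta_j)$ can be included as an extra state coordinate. Throughout, $c,C>0$ depend only on $K$.

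Layer $j$ belongs to *group* $\pi(j)=\lfloor j/M\rfloor$. The stacking map is $(S\theta)_j=\theta_{\pi(j)}$, and $\bar u_k$ denotes the mean of $u_j$ over group $k$. The *reference loss* $J^{\rm ref}$ is either the base loss $J_L$ or the looped loss $J_N\circ S$. Both have $L$ parameter blocks. We normalize gradients and Hessians by the number of blocks:

$$g=N\nabla J_N,\quad H_N=N\nabla^2J_N,\qquad g^{\rm ref}=L\nabla J^{\rm ref},\quad H^{\rm ref}=L\nabla^2J^{\rm ref}.$$

For a vector of blocks, $\|u\|_2$ is the root mean square of the Euclidean norms $|u_j|$, and $\|u\|_\infty$ is their maximum. Matrix norms are spectral norms.

### Optimizers and Sensitivity

Each block has an optimizer state $s_j$, consisting of $\theta_j$ and any moments. Step $n$ performs

$$s_j^{n+1}=\Gamma_ns_j^n+\eta_nU_n\big(s_j^n,g_j(\theta^n)\big),\tag{2}$$

where $\Gamma_n$ is a matrix, $\eta_n>0$, and $g$ is computed on the $n$-th minibatch. Training time is $t_n=\sum_{m<n}\eta_m$.

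**Assumption 2.** *Each $U_n$ is $C^2$, with first and second derivatives bounded by $K$.*

This covers SGD, momentum and weight decay. On bounded states it also covers AdamW with a fixed stabilizer inside the square root, bounded bias corrections, and $1-\beta_1,1-\beta_2=\mathcal O(\eta_n)$.

The reference run $\hat s^n$ follows (2) with $g^{\rm ref}$ in place of $g$. The stacked run starts from $s^0=S\hat s^0$ and uses the same minibatches. Copying normalized moments amounts to dividing the raw moments by $M$ and $M^2$, as in Han et al. (2027).

**Definition 1 (Sensitivity).** *Let $D_n$ be the Jacobian of the reference update at $\hat s^n$. Put $\Phi(n,m)=D_{n-1}\cdots D_m$ and $\Phi(n,n)=I$. The run has sensitivity at most $R\ge1$ up to step $n_*\le\infty$ if*

$$\sum_{m<n}\eta_m\|\Phi(n,m+1)\|\le R\qquad\text{for all }n\le n_*.$$

Thus $R$ bounds the linear response to a persistent error in the updates. A nonexpansive run has $R\le1+t_{n_*}$. A run contracting at rate $\gamma\le1$ has $R\le1/\gamma$ for all time.

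## 3 Consistency of Continued Training

### 3.1 Second-Order Consistency

For an $L\times L$ block matrix $D$, define its *lift* to $N$ blocks by

$$(\widetilde Du)_j=D_{kk}u_j+\sum_{l\ne k}D_{kl}\bar u_l,\qquad k=\pi(j).\tag{3}$$

The lift acts as $D$ on vectors that are constant in each group. On the orthogonal complement, where all group means vanish, it acts by the diagonal blocks $D_{kk}$.

**Theorem 1 (Second-order consistency).** *Under Assumption 1, for either reference loss and all $\theta,L,M$,*

$$\|H_N(S\theta)-\widetilde H^{\rm ref}(\theta)\|\le C/L.$$

*Hence, up to $C/L$, the spectrum of $H_N(S\theta)$ consists of the spectrum of $H^{\rm ref}$ and $M-1$ copies of the spectrum of each $H^{\rm ref}_{kk}$. In particular, the smallest and largest eigenvalues change by at most $C/L$.*

At a local minimizer, separating the copies therefore offers negative curvature of size at most $C/L$. This is a discrete form of the Legendre–Clebsch condition. The next result extends it to moving iterates and nonsymmetric Jacobians. Let $\Lambda_n$ be the block-diagonal part of $D_n$. The products $\Psi(n,m)=\Lambda_{n-1}\cdots\Lambda_m$ propagate differences between copies in the lifted dynamics.

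**Proposition 1 (No new instability).** *Suppose Assumptions 1 and 2 hold and the reference run has sensitivity at most $R\le c\sqrt L$ up to step $n_*$. Then*

$$\sum_{m<n}\eta_m\|\Psi(n,m+1)\|\le2R\qquad\text{for all }n\le n_*.$$

### 3.2 Training Consistency

**Theorem 2 (Training consistency).** *Suppose Assumptions 1 and 2 hold and the reference run has sensitivity at most $R$ up to step $n_*$. Let $\mathcal E_n$ be the distance between the terminal states of the stacked and reference models after $n$ steps, maximized over inputs. For all $M$ and $n\le n_*$:*

*(a) If the reference is the base run and $R\le cL^{1/3}$, then $\mathcal E_n\le CR/L$.*

*(b) If the reference is the looped run and $R\le cL^{2/5}$, then $\mathcal E_n\le CR^3/L^2$.*

*In both cases,*

$$\|s^n-S\hat s^n\|_2\le CR/L,\qquad\|s^n-S\hat s^n\|_\infty\le1/R.\tag{4}$$

The stability hypothesis concerns only the reference run. The loss need not be convex, and the weights need not vary regularly with depth. For a Lipschitz readout, the bounds on $\mathcal E_n$ pass to the logits, including on test inputs.

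The exponents have a common source. A persistent error $\varepsilon$ moves a typical layer by $R\varepsilon$. That motion acts as a force on exceptional layers, which can move by $R^2\varepsilon$. Linear stability tolerates a displacement of order $1/R$, so we need $R^3\varepsilon\ll1$. In case (a), $\varepsilon=1/L$. In case (b), the leading error has zero mean in each group. It separates the copies by $R/L$, and only the square $\varepsilon=R^2/L^2$ acts on the group means.

### 3.3 Plateaus at Local Minimizers

Here and in Section 4, gradient descent means the full-batch iteration $\theta^{n+1}=\theta^n-\eta_ng(\theta^n)$ with $\eta_n\le c$, started at $\theta^0=S\theta^*$.

**Corollary 1 (Plateau).** *Suppose Assumption 1 holds and $\theta^*$ is a local minimizer of $J^{\rm ref}$. Set $\beta=1/3$ for the base loss and $\beta=2/5$ for the looped loss. While $1+t_n\le cL^\beta$, gradient descent satisfies*

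$$\|\theta^n-\theta^0\|_2\le\frac{C(1+t_n)}L,\qquad J_N(\theta^0)-J_N(\theta^n)\le\frac{C(1+t_n)}{L^2}.$$

*If $H^{\rm ref}(\theta^*)\succeq\gamma I$ with $CL^{-\beta}\le\gamma\le1$, both bounds hold for all $n$, with $1/\gamma$ in place of $1+t_n$.*

The first assertion allows a degenerate Hessian. The second excludes continuous symmetries, such as rotations between the value and output matrices of an attention head. For the base loss we can remove this restriction. Call a $K$-Lipschitz matrix field $Z$ a *symmetry field* if

$$\partial_\theta A(x,\theta)Z(\theta)=\partial_\theta F(x,\theta)Z(\theta)=0$$

for all $x$ and all $\theta$ within distance one of some $\theta_k^*$.

**Proposition 2 (Trapping modulo symmetries).** *Suppose Assumption 1 holds, $\theta^*$ is a local minimizer of $J_L$, and $Z_k=Z(\theta_k^*)$ for a symmetry field $Z$. If*

$$H_L(\theta^*)+\operatorname{diag}(Z_kZ_k^T)\succeq\gamma I,\qquad CL^{-1/3}\le\gamma\le1,$$

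*then gradient descent converges, and its total decrease of $J_N$ is at most $C/(\gamma L^2)$.*

## 4 Sharpness

**Theorem 3 (Matching lower bounds).** *Set $R_*=4L^{1/3}$ for the base reference and $R_*=8L^{2/5}$ for the looped reference. For all sufficiently large $L$ and all $R\in[4,R_*]$, there are a network satisfying Assumption 1 with an absolute constant $K$, and a point $\theta^*$, with the following properties for every $M\ge2$.*

1. *The point $\theta^*$ is stationary for $J^{\rm ref}$, and $H^{\rm ref}(\theta^*)\succeq I/R$. The reference run is therefore constant, with sensitivity at most $R$ for all time.*
2. *For $t_n\ge10R$, gradient descent has $\mathcal E_n\ge cR/L$ in the base case and $\mathcal E_n\ge cR^3/L^2$ in the looped case.*
3. *If $R=R_*$ and $t_n\ge10R$, then $\mathcal E_n\ge1$ and $J_N(\theta^n)\le J_N(\theta^0)-1$.*

The worst-case error thus changes abruptly. Within a constant factor in $R$, it passes from order $L^{-2/3}$ to order one in the base case, and from order $L^{-4/5}$ to order one in the looped case. The plateau lengths and curvature thresholds of Corollary 1 are also optimal.

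In the construction, most layers move slightly and push about $L/R^2$ exceptional layers out of their wells. Those layers then exert enough force to release all the others.

## 5 Conclusions

Scaled stacking inherits the stability of the run from which it grows. On a stable run, the added computation changes predictions at order $L^{-1}$, and the added parameters change them at order $L^{-2}$. An order-one departure requires sensitivity of order at least $L^{1/3}$ and $L^{2/5}$, respectively, and these sensitivities can suffice.

## 6 Discussions

Theorems 3 and 4 of Han et al. (2027) concern the moment of growth. Marion et al. (2024) show that gradient flow preserves a neural-ODE structure over finite times, and for all time under a Polyak–Łojasiewicz condition. Chizat (2025) obtains infinite-depth error bounds after a fixed number of steps. Theorem 2 permits horizons polynomial in $L$ without convergence of the loss. To our knowledge, neither its thresholds nor the $L^{-2}$ comparison with looped training has appeared before.

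Splitting a neuron can turn a minimizer into a saddle (Fukumizu & Amari, 2000; Liu et al., 2019; Ding et al., 2026). Theorem 1 identifies the corresponding splitting matrix for a layer. Liu et al. (2026) give a first-order criterion for a different operation, the insertion of zero-output blocks.

Three ingredients have precedents. Separating tied from transverse modes is standard in synchronization theory (Pecora & Carroll, 1998). The use of two norms comes from optimal control (Ioffe, 1979), where Euler error bounds are known under a fixed coercivity constant (Dontchev & Hager, 1993). Closest in technique, Glasgow et al. (2025) separate local and interaction Hessians to follow wide two-layer networks beyond logarithmic time. Here Proposition 1 derives the required local stability from that of the full run.

The results are asymptotic, their constants can be large, and we report no experiments. They do not show that practical pretraining has low sensitivity. The upper bounds apply to pre-norm Transformers with inverse-depth residual scaling. The lower bounds use specially constructed smooth blocks, and we do not know whether softmax attention with cross-entropy attains them.

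## REFERENCES

L. Chen, J. Li, C. Liang, N. Lao, and Q. Liu. Training-free looped transformers. arXiv:2605.23872, 2026.

L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

A. L. Dontchev and W. W. Hager. Lipschitzian stability in nonlinear control and optimization. *SIAM Journal on Control and Optimization*, 31, 1993.

W. Du et al. Stacking your transformers: A closer look at model growth for efficient LLM pre-training. *NeurIPS*, 2024.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13, 2000.

M. Glasgow, D. Wu, and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.

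T. Han et al. Transformer depth up-scaling: An infinite-depth perspective. arXiv:2612.42705, 2027.

A. D. Ioffe. Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. *SIAM Journal on Control and Optimization*, 17, 1979.

Q. Liu, L. Wu, and D. Wang. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.

Z. Liu et al. Quantifying depth sufficiency in residual neural networks: A first-order criterion. arXiv:2608.14664, 2026.

P. Marion, Y.-H. Wu, M. Sander, and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. *ICLR*, 2024.

L. M. Pecora and T. L. Carroll. Master stability functions for synchronized coupled systems. *Physical Review Letters*, 80, 1998.

N. Saunshi et al. On the inductive bias of stacking towards improving reasoning. *NeurIPS*, 2024.

## A Theoretical Analysis

### A.1 Regularity

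Write $\partial_j=\partial/\partial\theta_j$ and $f=A+F$. By Assumption 1, $f_\delta$ is bounded in $C^3$. Moreover,

$$f_\delta-f=\delta\int_0^1\partial_xF(x+t\delta A,\theta)A\,dt$$

is $\mathcal O(\delta)$ in $C^2$.

**Lemma 1.** *If $1\le r\le3$ and the indices $j_1,\dots,j_r$ take $\nu$ distinct values, then*

$$\|\partial_{j_1}\cdots\partial_{j_r}x_i\|+\|\partial_{j_1}\cdots\partial_{j_r}J_N\|\le C\delta^\nu.$$

*Proof.* Induct on $r$. Let $X_i$ be the displayed derivative of $x_i$, and let $j$ be the largest index. Then $X_i=0$ for $i\le j$.

By the chain rule, $X_{j+1}$ is $\delta$ times a sum of bounded derivatives of $f_\delta$ applied to lower-order derivatives of $x_j$. In each term, these factors together involve all the other $\nu-1$ indices. Hence $X_{j+1}=\mathcal O(\delta^\nu)$.

For $i>j$, we have $X_{i+1}=(I+\delta\partial_xf_\delta)X_i+\delta Y_i$. Each term of $Y_i$ is a product of lower-order derivatives that together involve all $\nu$ indices, so $Y_i=\mathcal O(\delta^\nu)$. Gronwall's inequality bounds $X_i$. The same expansion applied to $\ell(x_N)$ bounds the derivative of $J_N$. □

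In particular, $g$ is bounded, the diagonal blocks of $H_N$ are $\mathcal O(1)$, and its other blocks are $\mathcal O(\delta)$. Summing over index patterns gives

$$\begin{aligned}
|g_j(\theta+u)-g_j(\theta)|&\le C(|u_j|+\|u\|_2),\\
|g_j(\theta+u)-g_j(\theta)-(H_N(\theta)u)_j|&\le C(|u_j|^2+\|u\|_2^2),\\
\|H_N(\theta+u)-H_N(\theta)\|&\le C\|u\|_\infty.
\end{aligned}\tag{5}$$

The last line uses the Schur test: the norm of a symmetric block matrix is at most its largest row sum of block norms. The same test gives $\|H_N\|\le C$.

### A.2 Second-Order Consistency

The state and gradient estimates in the next lemma are due to Han et al. (2027). We derive them together with the second-order estimates.

**Lemma 2.** *Evaluate the depth-$N$ model at $S\theta$ and the base model at $\theta$. Their terminal states differ by $\mathcal O(h)$, as do the derivatives $N\partial_jx_N$ and $L\partial_{\pi(j)}x_L$. For either reference loss,*

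$$|g_j-g^{\rm ref}_{\pi(j)}|\le Ch,\qquad\|H^{\rm ref}_{kl}\|\le Ch\quad(k\ne l),$$

*and $E=H_N-\widetilde H^{\rm ref}$ satisfies*

$$\|E_{ij}\|\le C\big(h\mathbf 1_{i=j}+\delta\mathbf 1_{\pi(i)=\pi(j)}+h\delta\big).\tag{6}$$

*Proof.* Put $P_i^j=N\partial_jx_i$ and $Q_i^{jj}=N\partial_j^2x_i$. For $\pi(j)<\pi(j')$, put $Q_i^{jj'}=N^2\partial_j\partial_{j'}x_i$. Lemma 1 bounds these quantities. They start from

$$P^j_{j+1}=\partial_\theta f_\delta,\qquad Q^{jj}_{j+1}=\partial_\theta^2f_\delta,\qquad Q^{jj'}_{j'+1}=\partial_x\partial_\theta f_\delta[P^j_{j'}].$$

Up to $\mathcal O(\delta^2)$, their subsequent increments are, respectively,

$$\delta\,\partial_xf\,P^j,\qquad\delta\,\partial_xf\,Q^{jj},\qquad\delta\big(\partial_xf\,Q^{jj'}+\partial_x^2f[P^j,P^{j'}]\big).$$

Together with (1), these recursions have the form $y_{i+1}=y_i+\delta G(y_i,\theta_{\pi(i)})+\mathcal O(\delta^2)$. Here $G$ is independent of $M$, and is bounded and Lipschitz on the relevant range. Summing over a full group gives

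$$y_{(k+1)M}=y_{kM}+hG(y_{kM},\theta_k)+\mathcal O(h^2).$$

This also holds for $M=1$, and a partial group changes $y$ by $\mathcal O(h)$. Apply Gronwall's inequality successively to $x$, $P$ and $Q$. At each stage, the preceding estimates show that the starting values agree with their base counterparts within $\mathcal O(h)$. The values at all later group boundaries therefore do too.

Now $g_j=\mathbb E[\partial\ell\,P_N^j]$ and, with $\nu=|\{j,j'\}|$,

$$N^\nu\partial_j\partial_{j'}J_N=\mathbb E\big[\partial\ell\,Q_N^{jj'}+\delta^{2-\nu}\partial^2\ell[P_N^j,P_N^{j'}]\big].$$

This proves the gradient estimate for the base loss. For $k=\pi(j)\ne l=\pi(j')$, it also gives

$$(H_N)_{jj}=(H_L)_{kk}+\mathcal O(h),\qquad(H_N)_{jj'}=M^{-1}(H_L)_{kl}+\mathcal O(h\delta).$$

The remaining blocks of $H_N$ are $\mathcal O(\delta)$, and $(H_L)_{kl}=\mathcal O(h)$, by Lemma 1. This completes the base case.

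For the looped loss, $g_k^{\rm ref}=\bar g_k$ and $H_{kl}^{\rm ref}=M^{-1}\sum_{\pi(i)=k,\,\pi(j)=l}(H_N)_{ij}$. Thus $H^{\rm ref}-H_L$ has diagonal blocks $\mathcal O(h)$ and other blocks $\mathcal O(h^2)$, and the same estimates follow. □

**Proof of Theorem 1.** The row sums in (6) are $\mathcal O(h)$, so the Schur test gives the norm bound. The orthogonal decomposition following (3) gives the spectrum of the lift, and Weyl's inequality transfers it to $H_N$. Finally, the eigenvalues of a diagonal block of a symmetric matrix lie between the extreme eigenvalues of that matrix. □

**Proof of Proposition 1.** Write $D_n=\Lambda_n+\eta_nO_n$. By Assumption 2 and Lemma 2, every block of $O_n$ is $\mathcal O(h)$. Each block row therefore has spectral norm at most $C\sqrt{Lh^2}=C\sqrt h$. Take diagonal blocks in the identity

$$\Phi(n,m)=\Psi(n,m)+\sum_{i=m}^{n-1}\eta_i\Psi(n,i+1)O_i\Phi(i,m).$$

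Since $\Psi$ is block diagonal, we obtain

$$\|\Psi(n,m)\|\le\|\Phi(n,m)\|+C\sqrt h\sum_{i=m}^{n-1}\eta_i\|\Psi(n,i+1)\|\,\|\Phi(i,m)\|.$$

Replace $m$ by $m+1$, multiply by $\eta_m$, and sum over $m<n$. Exchanging the sums shows that $T=\sum_{m<n}\eta_m\|\Psi(n,m+1)\|$ satisfies $T\le R+C\sqrt h\,RT$. For $CR\sqrt h\le1/2$, this gives $T\le2R$. □

### A.3 Training Consistency

**Proof of Theorem 2.** In both cases $R^2h$ is small, so Proposition 1 applies. Put $u^n=s^n-S\hat s^n$ and

$$q_j(u)=|u_j|^2+M^{-1}\sum_{\pi(i)=\pi(j)}|u_i|^2+\|u\|_2^2.$$

Then

$$\|q(u)\|_2\le3\|u\|_\infty\|u\|_2,\qquad\|q(u)\|_\infty\le3\|u\|_\infty^2.\tag{7}$$

*Linearization.* Fix a step, let $k=\pi(j)$, and let $u'$ be the parameter component of $u$. By (6), $|(Eu')_j|\le Ch\sqrt{q_j(u)}$. Hence (5) gives

$$g_j(\theta)-g_k^{\rm ref}(\hat\theta)=\big[g_j(S\hat\theta)-g_k^{\rm ref}(\hat\theta)\big]+(\widetilde H^{\rm ref}u')_j+\mathcal O\big(h^2+q_j(u)\big).$$

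The left side is also $\mathcal O(h+|u_j|+\|u\|_2)$. Taylor expansion of $U_n$ therefore yields

$$u^{n+1}=\widetilde D_nu^n+\eta_n(e^n+r^n),\qquad|r_j^n|\le C\big(h^2+q_j(u^n)\big),$$

where

$$e_j^n=\partial_gU_n(\hat s_k^n,g_k^{\rm ref})\big[g_j(S\hat\theta^n)-g_k^{\rm ref}(\hat\theta^n)\big].$$

Lemma 2 gives $\|e^n\|_\infty\le Ch$. In case (b), every group mean of $e^n$ is exactly zero.

*Removing the linear separation.* In case (a), set $z^n=0$ and $\varepsilon=h$. In case (b), set $\varepsilon=R^2h^2$ and define

$$z^0=0,\qquad z^{n+1}=\widetilde D_nz^n+\eta_ne^n.$$

The group means of $z^n$ vanish, so only the diagonal blocks act on it. Proposition 1 gives $\|z^n\|_\infty\le CRh$. In either case, $v=u-z$ satisfies

$$v^0=0,\qquad v^{n+1}=\widetilde D_nv^n+\eta_nw^n,\qquad|w_j^n|\le C_1\big(\varepsilon+q_j(v^n)\big).\tag{8}$$

By the hypothesis on $R$, we may take $R^3\varepsilon$ smaller than any fixed constant. Enlarge $C_1$ so that also $\|O_n\bar v\|_\infty\le C_1\|v\|_2$ for all $v$. This is possible because the blocks of $O_n$ are $\mathcal O(h)$.

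*Two-norm induction.* Set $C_2=6C_1$ and $C_3=2C_1(C_2+2)$. We claim that

$$\|v^n\|_2\le C_2R\varepsilon,\qquad\|v^n\|_\infty\le C_3R^2\varepsilon.\tag{9}$$

Suppose this holds at all steps $m<n$. For small $R^3\varepsilon$, (7) and (8) give

$$\begin{aligned}
\|w^m\|_2&\le C_1\varepsilon(1+3C_2C_3R^3\varepsilon)\le2C_1\varepsilon,\\
\|w^m\|_\infty&\le C_1\varepsilon(1+3C_3^2R^4\varepsilon)\le2C_1R\varepsilon.
\end{aligned}$$

By the decomposition following (3), a product of consecutive lifts has norm at most $\max(\|\Phi\|,\|\Psi\|)$. Solving (8) thus gives $\|v^n\|_2\le3R\cdot2C_1\varepsilon$.

For the second bound, write (8) blockwise:

$$v_j^{m+1}=(\Lambda_m)_{kk}v_j^m+\eta_m\big((O_m\bar v^m)_k+w_j^m\big).$$

Proposition 1 gives $\|v^n\|_\infty\le2R(C_1C_2R\varepsilon+2C_1R\varepsilon)$. This proves (9). Adding $z$, and using that $R^2h$ and $R^3\varepsilon$ are small, proves (4).

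*Terminal states.* In case (a), Lemmas 1 and 2 give $\mathcal E_n\le C\|u^n\|_2+Ch\le CRh$. In case (b), Lemma 1 gives

$$x_N(S\hat\theta+u')-x_N(S\hat\theta)=\delta\sum_jP_N^ju_j'+\mathcal O(\|u\|_2^2).$$

By Lemma 2, $P_N^j$ varies by $\mathcal O(h)$ within a group. Since $z$ has zero group means, its contribution to the sum is $\mathcal O(h\|z\|_\infty)$. Consequently,

$$\mathcal E_n\le C\big(Rh^2+\|v^n\|_2+R^2h^2\big)\le CR^3h^2.\qquad\square$$

### A.4 Plateaus

**Proof of Corollary 1.** The reference run is constant, and $D_n=I-\eta_nH^{\rm ref}$. If $H^{\rm ref}\succeq\gamma I$ with $\gamma\ge0$, then $\|D_n\|\le1-\eta_n\gamma$ for $\eta_n\le c$. We may therefore take $R=1+t_n$ up to step $n$. If $0<\gamma\le1$, a telescoping sum permits $R=1/\gamma$ for all time.

Let $u=\theta^n-\theta^0$. Equation (4) gives the displacement bound. We have $\|g(\theta^0)\|_2\le Ch$ by Lemma 2, and $H_N(\theta^0)\succeq-ChI$ by Theorem 1. Taylor's formula, (4) and (5) now give

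$$J_N(\theta^0)-J_N(\theta^n)\le Ch\|u\|_2+C(h+\|u\|_\infty)\|u\|_2^2\le CRh^2.\qquad\square$$

**Proof of Proposition 2.** Write $H=H_L(\theta^*)$ and $g^m=g(\theta^m)$. Fix a small constant $c_0$, and suppose that $\|\theta^m-\theta^0\|_\infty\le c_0\gamma$ for $m\le n$.

The symmetry implies $Z(\theta_j^m)^Tg_j^m=0$, so $|Z_k^Tg_j^m|\le Kc_0\gamma|g_j^m|$ for $k=\pi(j)$. Lower bounds on a symmetric matrix pass to its diagonal blocks and to its lift. For small $c_0$, the Rayleigh quotients of $\widetilde H$ at $g^m$ and of $H_{kk}$ at $g_j^m$ are therefore at least $\gamma/2$.

Both matrices are positive semidefinite and bounded. For such a matrix $T$ and $\eta\le c$, we have $|(I-\eta T)y|^2\le|y|^2-\eta y^TTy$. Multiplication by $I-\eta_mT$ thus contracts the corresponding vector by a factor $1-\eta_m\gamma/4$.

For $m<n$, we have $g^{m+1}=(I-\eta_m\bar H)g^m$, where $\bar H$ is the mean of $H_N$ along the step. Theorem 1 and (5) give $\|\bar H-\widetilde H\|\le C(h+c_0\gamma)\le\gamma/8$. The off-diagonal blocks of $\bar H$ are $\mathcal O(\delta)$. Hence

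$$\|g^{m+1}\|_2\le(1-\eta_m\gamma/8)\|g^m\|_2,\qquad|g_j^{m+1}|\le(1-\eta_m\gamma/8)|g_j^m|+C\eta_m\|g^m\|_2.$$

Sum over $m<n$, using $\eta_n\gamma/8\le1$ and $\|g^0\|_\infty\le Ch$:

$$\sum_{m\le n}\eta_m\|g^m\|_2\le\frac{Ch}\gamma,\qquad\sum_{m\le n}\eta_m|g_j^m|\le\frac{Ch}{\gamma^2}\le c_0\gamma.$$

The last inequality follows from the hypothesis on $\gamma$, and it extends the induction to $n+1$. The iterates therefore have finite total path length and converge. The loss decreases by at most $2\sum_m\eta_m\|g^m\|_2^2\le Ch^2/\gamma$. □

### A.5 Sharpness

**Proof of Theorem 3.** Put $\gamma=2/R\le1/2$. Set $\lambda=1$ in the base case and $\lambda=0$ in the looped case.

*The network.* Fix smooth, compactly supported functions $\varphi,\sigma,W$ with the following properties.

- The function $\varphi$ is odd and supported in $[-11,11]$, with $|\varphi|\le9$. It is the identity on $[-8,8]$, nondecreasing on $[0,10]$, and constant on $[9,10]$.
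- Near $\zeta=\pm1$, we have $\sigma(\zeta)=\pm1$ and $W(\zeta)=(|\zeta|-1)^2/2$.

Let $V(z)=\gamma z^2/2-z^3/3$. The parameters are $\theta=(a,b,\zeta)$, and the state is $x=(\tau,y,\alpha,\omega,\kappa)$. There is one sample, with $x_0=0$ and $\ell(x)=\kappa-\alpha\omega$. Take $A=(0,\sigma(\zeta)/2,0,0,0)$ and

$$\begin{aligned}
F_\tau&=1,\qquad F_y=\sigma(\zeta)/2,\qquad F_\alpha=\varphi(a),\\
F_\omega&=\varphi(a-30)+\varphi(b)^2+\lambda(h-1+2\tau),\\
F_\kappa&=V(\varphi(a))+V(\varphi(a-30))+\tfrac\gamma2\varphi(b)^2-(y-\tfrac h2)\varphi(b)+W(\zeta).
\end{aligned}$$

All reachable states lie in a fixed ball. Cutting off $F$ and $\ell$ outside that ball gives Assumption 1 with an absolute constant.

Let $\mu=\lfloor\gamma^2L/4\rfloor/L$, which lies in $[\gamma^2/8,\gamma^2/4]$ for large $L$. At $\theta^*$, set $b_k=0$ and $\zeta_k=(-1)^k$. Set $a_k=30$ in $\mu L$ *exceptional* blocks, and $a_k=0$ in the remaining *ordinary* blocks.

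When the $\zeta_j$ are near their stacked values, the quantity $y-h/2$ read by $F$ in layer $j=kM+i$ is

$$e_j=(-1)^k\big(i-\tfrac{M-1}2\big)\delta.$$

These numbers have zero group means. Their mean square is $(1-M^{-2})h^2/12$, which is at least $h^2/16$ for $M\ge2$. With $\langle\cdot\rangle$ denoting the average over layers, the terminal values and the loss are

$$\alpha=\langle\varphi(a_j)\rangle,\qquad\omega=\langle\varphi(a_j-30)+\varphi(b_j)^2\rangle+\lambda(h-\delta),$$

$$J_N=\big\langle V(\varphi(a_j))+V(\varphi(a_j-30))+\tfrac\gamma2\varphi(b_j)^2-e_j\varphi(b_j)+W(\zeta_j)\big\rangle-\alpha\omega.\tag{10}$$

*The reference minimizer.* In either reference loss, the terms involving $e_j$ and $\lambda(h-\delta)$ vanish. Thus $\theta^*$ is stationary, with $\alpha=\omega=J^{\rm ref}=0$. The normalized Hessian decouples the three parameter coordinates. It equals $\gamma I$ in $b$ and $I$ in $\zeta$. In $a$, Cauchy–Schwarz bounds its quadratic form by

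$$\gamma\|u\|_2^2-2\langle u\mathbf 1_{\rm ord}\rangle\langle u\mathbf 1_{\rm exc}\rangle\ge(\gamma-\sqrt\mu)\|u\|_2^2\ge\tfrac\gamma2\|u\|_2^2.$$

This proves assertion 1.

*The stacked run.* The $\zeta_j$ do not move. All ordinary layers share a value $a$, and all exceptional layers share a value $30+w$. Starting from zero, gradient descent reads

$$\begin{aligned}
a^+&=a+\eta\varphi'(a)\big(\varphi(a)^2-\gamma\varphi(a)+\omega\big),\\
w^+&=w+\eta\varphi'(w)\big(\varphi(w)^2-\gamma\varphi(w)+\alpha\big),\\
b_j^+&=b_j+\eta\varphi'(b_j)\big(e_j+(2\alpha-\gamma)\varphi(b_j)\big).
\end{aligned}$$

Take $c$ so small that $\eta\le1/3$ and every increment has size at most one. By induction, $a$, $w$ and $\operatorname{sign}(e_j)b_j$ stay in $[0,10]$, and $\alpha,\omega\ge0$. We use two elementary facts about a sequence $z$ in this interval with increments of size at most one.

**(i)** Suppose $0<d\le\gamma$ and $z^+\ge(1-\eta\gamma)z+\eta d$ whenever $z\le8$. Then $z\ge d/(2\gamma)$ permanently after time $1/\gamma+1$. Indeed, below this level each increment is at least $\eta d/2$. Between this level and $8$, the recursion preserves the bound. From above $8$, the next value exceeds $7$.

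**(ii)** Suppose $z$ is $a$ or $w$, and its forcing ($\omega$ or $\alpha$, respectively) remains at least $\gamma^2$. Then $z\ge8$ permanently after time $8/\gamma+1$. Indeed, $z$ is nondecreasing, and while $z\le8$,

$$z^+-z\ge\eta(z^2-\gamma z+\gamma^2)\ge\eta(z+\gamma)^2/4.$$

Each such step lowers $1/(z+\gamma)$ by at least $\eta/8$, from an initial value of at most $1/\gamma$.

*The initial displacement.* In the base case, $\omega\ge d:=h/2$ from the start. In the looped case, apply (i) to each $\operatorname{sign}(e_j)b_j$ with $e_j\ne0$, noting that $|e_j|\le h/2\le\gamma$. After time $1/\gamma+1$,

$$\omega\ge\frac{\langle e_j^2\rangle}{4\gamma^2}\ge d:=\frac{h^2}{64\gamma^2}.$$

In both cases $d\le\gamma$. Applying (i) to $a$ gives, after a further time $1/\gamma+1$,

$$\alpha=(1-\mu)\varphi(a)\ge\frac d{4\gamma}.$$

The reference model has $\alpha=0$, so assertion 2 follows.

*The escape.* At $R=R_*$, we have $h=8\gamma^3$ in the base case and $h^2=1024\gamma^5$ in the looped case. In both cases $d\ge4\gamma^3$, and therefore $\alpha\ge\gamma^2$. Fact (ii) drives $w$ to at least $8$. From then on $\omega\ge8\mu\ge\gamma^2$, so (ii) drives $a$ to at least $8$ as well. The total time is at most $18/\gamma+4\le10R$.

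At all later times $\alpha\ge4$, so $\mathcal E_n\ge4$. In (10), the term $\frac\gamma2\langle\varphi(b_j)^2\rangle$ is then at most $\alpha\omega$, and $|e_j\varphi(b_j)|\le1$. Hence

$$J_N(\theta^n)\le V(8)+1<-1.$$

Since $J_N(\theta^0)=0$, assertion 3 follows. □
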